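# Slow Entropy Growth Forces Parameter Space Compression in Hopping Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle that has hopped along a line for a long time reveals its drift and diffusion constant, and little else about its hopping probabilities. We ask which feature of the lattice is responsible. Consider any finite-range hopping law with a nonzero chance of staying put, on any Cayley graph. We prove that the Fisher information of the final position, in every direction that preserves the drift, is at most a constant times one plus the entropy gained in the second half of the walk. When entropy grows sublinearly, only the drifts keep a finite fraction of the information in the path. The bound is attained, up to a logarithm, at every exponent in [1/2, 1). For symmetric hopping on torsion-free nilpotent groups we find the order of every eigenvalue. Translation invariance alone does not produce this compression. For isotropic hopping of range $N\ge2$ on the Bethe lattice of coordination $q+1\ge3$, exactly $(q^2-1)q^{N-2}+1$ eigenvalues grow linearly in time, a fraction of all parameters that tends to $(1-1/q)^2$.

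---

Effective theories are useful because the number of parameters they need does not grow with the complexity of the microscopic model. Diffusion is the standard example: allowing longer hops adds microscopic parameters, but adds no terms to the diffusion equation. Machta, Chachra, Transtrum and Sethna [1] measured this compression with the Fisher Information Matrix (FIM) of a hopping model on a line. They found a ladder of eigenvalues, with drift above diffusion and diffusion above the higher cumulants, and they presented it as a consequence of stochastic motion with translation invariance in space and time. Many lattices are translation invariant without being flat. On which of them does a random walk forget its hopping probabilities, and how fast?

On the line, the top of this spectrum has been studied through the maximal correlation of partial sums [2,3], and graded spectra like that of [1] are understood for kernel matrices in the flat limit [4]. These arguments use the fact that steps commute. For noncommuting steps, sublinear entropy is equivalent to the absence of nonconstant bounded harmonic functions, called the Liouville property [5]. For such walks, linear escape must come from a homomorphism to $\mathbb R$ [6,7]. Benjamini and Brieussel [8] showed that homomorphisms and failure of the Liouville property both obstruct noise sensitivity, in which steps are resampled from a fixed law. We instead vary the law, and know of no earlier determination of the resulting spectrum on noncommutative lattices.

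Throughout, the lattice is a group $G$ generated by a finite set $S$ containing the identity $e$. The parameters are the hopping probabilities $\theta(s)>0$, $s\in S$. The observable is the position $X_t=s_1\cdots s_t$ after $t$ independent steps. Its law is the convolution power $\theta^t$, with entropy $H_t$. A direction in parameter space is a vector $\eta$ in the space $V$ of zero-sum functions on $S$. The FIM is

$$
g_t(\eta)=\sum_x\frac{[\partial_\eta\theta^t(x)]^2}{\theta^t(x)},\qquad \partial_\eta\theta^t=\sum_{i=0}^{t-1}\theta^i\,\eta\,\theta^{t-1-i}. \tag{1}
$$

We measure eigenvalues relative to $g_1$. Watching the whole path would give the metric $t\,g_1$, so we call an eigenvalue *stiff* if it is of order $t$. Constants $c,C>0$ may depend on $G$ and $\theta$ but never on time.

Each homomorphism $\chi:G\to\mathbb R$ defines a mean velocity $\bar\chi=\sum_s\theta(s)\chi(s)$ and a drift direction $(\chi-\bar\chi)\theta$. These directions form a space $\mathcal D$ of dimension $b=\dim\mathrm{Hom}(G,\mathbb R)$. Its $g_1$-orthogonal complement $\mathcal D^\perp$ consists of the perturbations that change no mean velocity. Entropy limits what can be learned about all of them.

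**Theorem 1.** *For every $(G,\theta)$ as above, $\eta_\parallel\in\mathcal D$ and $\eta_\perp\in\mathcal D^\perp$,*

$$
g_t(\eta_\parallel+\eta_\perp)=t\,g_1(\eta_\parallel)+g_t(\eta_\perp),\qquad g_t(\eta_\perp)\le C\,\big[1+H_t-H_{\lfloor t/2\rfloor}\big]\,g_1(\eta_\perp).
$$

*In particular, if $H_t=o(t)$, exactly $b$ eigenvalues are stiff.*

No symmetry of $\theta$ is assumed. Since $H_t\le\log|S^t|$, the last statement holds for every hopping law on every lattice of subexponential growth, whatever the range of the hops. The next result identifies the stiff directions without any assumption on entropy.

Call a sequence of functions $h_n:S^n\to\mathbb R$ *biharmonic* if $h_0=0$ and

$$
\sum_s\theta(s)h_{n+1}(xs)=h_n(x)=\sum_s\theta(s)h_{n+1}(sx)\qquad(x\in S^n).
$$

**Theorem 2.** *For every $(G,\theta)$ and $\eta\in V$,*

$$
\lim_{t\to\infty}\frac{g_t(\eta)}t=\max_h\Big(\sum_s h_1(s)\eta(s)\Big)^2,
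$$

*where $h$ ranges over biharmonic sequences with $\mathbb E\,h_n(X_n)^2\le n$ for all $n$.*

The ladder of [1] survives on nilpotent lattices, where a filtration replaces the moments. Let $I$ be the ideal of zero-sum elements of the group algebra $\mathbb RG$, and put $V_k=V\cap I^k$. On the line, $V_k$ consists of the perturbations that preserve all moments of order below $k$.

**Theorem 3.** *Let $G$ be torsion-free nilpotent and let $\theta(s)=\theta(s^{-1})$. For each $k\ge1$, exactly $m_k=\dim(V_k/V_{k+1})$ eigenvalues lie between $ct^{2-k}$ and $Ct^{2-k}$ for large $t$, and these are all the eigenvalues. If $S$ contains the ball of radius $k$ for some generating set, then $m_k$ is the coefficient of $z^k$ in $\prod_j(1-z^j)^{-r_j}$, where $r_j$ is the rank of the $j$th lower central quotient of $G$.*

For symmetric hopping on the line the orders are $t,1,t^{-1},\dots$. They differ from the least squares orders of [1] by a common factor $\sqrt t$, which confirms the expectation there that the stochastic metric behaves similarly. On the Heisenberg lattice, with long enough hops, the multiplicities are $2,4,6,9,\dots$.

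Branching lattices behave very differently. We regard the Bethe lattice of coordination $q+1$ as the group generated freely by $q+1$ involutions. Write $B_N$ for the ball of radius $N$.

**Theorem 4.** *(a) On the Bethe lattice with $q\ge2$, let $S=B_N$ with $N\ge2$, and let $\theta(s)$ depend only on the length of $s$. Then exactly $(q^2-1)q^{N-2}+1$ eigenvalues are stiff, and all others are $O(1)$.*

*(b) Let $G$ be any group with a fixed finite generating set that maps onto the free group $F_2$. There is $a>0$ such that, for large $N$, every hopping law with $S\supset B_N$ has at least $e^{aN}$ stiff eigenvalues.*

The Bethe lattice has $b=0$. Yet with coordination three and hops of length up to three, 7 of its 21 parameters are stiff. As $N\to\infty$, the stiff fraction tends to $(1-1/q)^2$. Part (b) shows that the failure of compression does not depend on isotropy, and it includes the hyperbolic lattices of surface groups.

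Between these cases lie lattices on which a parameter is neither stiff nor bounded.

**Theorem 5.** *For every $\gamma\in[1/2,1)$ there is a symmetric hopping law on a lamplighter-type group with $H_t\le Ct^\gamma\log t$, whose largest eigenvalue on $\mathcal D^\perp$ lies between $ct^\gamma$ and $Ct^\gamma\log t$ for $t\ge2$.*

We have seen that homogeneity does not limit the number of stiff parameters, while slow entropy growth does. We do not prove a general converse. It remains open whether every symmetric walk with linear entropy has a stiff direction other than a drift.

---

# Supplementary Information

## I. Introduction

Section II collects elementary properties of the metric. Section III proves Theorems 1 and 2, which hold on every lattice. Sections IV, V and VI treat nilpotent, branching and lamplighter lattices, and prove Theorems 3, 4 and 5.

## II. The Fisher metric of a random walk

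Finitely supported functions on $G$ multiply by convolution, and we identify a group element with its point mass. Write

$$
\langle F,\rho\rangle=\sum_xF(x)\rho(x),\qquad \|\rho\|_n^2=\sum_x\frac{\rho(x)^2}{\theta^n(x)}.
$$

Thus $g_t(\eta)=\|\partial_\eta\theta^t\|_t^2$. Since $\partial_\eta\theta^t$ has zero sum, Cauchy–Schwarz gives

$$
g_t(\eta)=\sup_F\frac{\langle F,\partial_\eta\theta^t\rangle^2}{\operatorname{Var}F(X_t)}. \tag{2}
$$

The density of a convolution is the conditional expectation, given the endpoint, of the product of the densities. Also $\theta^{n+1}\ge\theta(e)\theta^n$. Hence

$$
\|\rho\rho'\|_{n+n'}\le\|\rho\|_n\|\rho'\|_{n'},\qquad \|\rho\|_{n+1}\le C\|\rho\|_n. \tag{3}
$$

For $\beta\in V$, the variables $(\rho_i/\theta^i)(X_i)\,(\beta/\theta)(s_{i+1})$ are martingale increments. Conditioning their sum on $X_n$ gives

$$
\Big\|\sum_{i<n}\rho_i\,\beta\,\theta^{n-1-i}\Big\|_n^2\le g_1(\beta)\sum_{i<n}\|\rho_i\|_i^2. \tag{4}
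$$

The same holds with the factors in reverse order. In particular $g_t\le t\,g_1$.

Finally, if $h$ is biharmonic, averaging from the left and the right gives $\langle h_t,\theta^i\eta\theta^{t-1-i}\rangle=\langle h_1,\eta\rangle$ for every $i$. By (2),

$$
g_t(\eta)\ge\frac{t^2\langle h_1,\eta\rangle^2}{\mathbb E\,h_t(X_t)^2}. \tag{5}
$$

## III. A general lattice: Drift and entropy

### A. The entropy bound

The density $\partial_\eta\theta^t/\theta^t$ is the conditional expectation of $\sum_i(\eta/\theta)(s_i)$ given $X_t$. For a drift direction this sum equals $\chi(X_t)-t\bar\chi$, so conditioning does nothing. The bilinear form of $g_t$ therefore agrees with that of $t\,g_1$ whenever one argument lies in $\mathcal D$. This proves the identity in Theorem 1.

For the inequality, we represent a perturbation in $\mathcal D^\perp$ as a closed loop in space-time and sum by parts. Cycle decompositions were used for centered walks in [10], and the control of gradients by entropy increments comes from [7,9].

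**The loop.** The group $\Gamma=G\times\mathbb Z$ is generated by the elements $\tilde s=(s,1)$, $s\in S$. A vector $\eta$ lies in $\mathcal D^\perp$ exactly when $\sum_s\eta(s)[\tilde s]=0$ in $\Gamma^{\rm ab}\otimes\mathbb R$. These are rational equations, so $\mathcal D^\perp$ has a basis of integer vectors for which the sum vanishes in $\Gamma^{\rm ab}$ itself. By the triangle inequality for $\sqrt{g_t}$, it suffices to treat one such vector.

The element $\prod_s\tilde s^{\,\eta(s)}$ is a product of commutators. So there is a word representing the identity in which $\tilde s$ has exponent sum $\eta(s)$. It traces a closed loop of some length $\ell$. The $j$th edge joins $a_j$ to $a_j\tilde\sigma_j$, with $\sigma_j\in S$, and is traversed with sign $\epsilon_j$. Writing $\nabla_su(z)=u(z\tilde s)-u(z)$, we have

$$
\sum_{j:\sigma_j=s}\epsilon_j=\eta(s),\qquad \sum_j\epsilon_j\nabla_{\sigma_j}u(za_j)=0 \tag{6}
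$$

for every function $u$ and every $z\in\Gamma$.

**Two energy estimates.** Let $\operatorname{Var}F(X_t)=1$. For $0\le i\le t$ set $p(x,i)=\theta^i(x)$ and $u(x,i)=\mathbb E F(xX_{t-i})$. Since $u(X_i,i)$ is a martingale,

$$
\sum_{0\le i<t}\sum_{x,s}\theta(s)\,p(x,i)\,[\nabla_su(x,i)]^2=1. \tag{7}
$$

The Kullback–Leibler divergence dominates $\sum(\sqrt P-\sqrt Q)^2$, so

$$
\sum_{x,s}\theta(s)\,[\nabla_s\sqrt p\,(x,i)]^2\le\sum_s\theta(s)\,D_{KL}(\theta^is\,\|\,\theta^{i+1})=H_{i+1}-H_i. \tag{8}
$$

**Summation by parts.** Fix $m\le t$. By (6), the terms $i\ge m$ of (1) contribute

$$
R=\sum_{i=m}^{t-1}\langle F,\theta^i\eta\theta^{t-1-i}\rangle=\sum_j\epsilon_j\sum_zp(za_j)\,\nabla_{\sigma_j}u(za_j),
$$

where the inner sum runs over those $z$ for which $za_j$ has time coordinate in $[m,t-1]$.

Call $z$ interior if the whole loop translated by $z$ has time coordinates in $[m,t]$. For each $j$, the other $z$ in the sum occupy at most $2\ell$ time slices. Each slice contributes at most $C$, by (7), Cauchy–Schwarz and $\sum_xp(x,i)=1$.

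For interior $z$, let $p_*(z)$ be the minimum of $p$ over the vertices of the translated loop. By (6) we may replace $p(za_j)$ with $p(za_j)-p_*(z)$. The loop is connected, so

$$
0\le p(za_j)-p_*(z)\le2\sqrt{p(za_j)}\;\omega(z),\qquad \omega(z)=\sum_k\big|\nabla_{\sigma_k}\sqrt p\,(za_k)\big|.
$$

By (8), the sum of $\omega(z)^2$ over interior $z$ is at most $C(H_t-H_m)$. Cauchy–Schwarz and (7) now give

$$
R^2\le C\,(1+H_t-H_m).
$$

Take $m=\lfloor t/2\rfloor$. Inversion $x\mapsto x^{-1}$ turns the remaining terms $i<m$ into the terms $i\ge t-m$ for the reflected walk. That walk has the same entropies, and the reflected perturbation still preserves all mean velocities. Since $H_{t-m}\ge H_m$, these terms obey the same bound. Equation (2) completes the proof of Theorem 1. ∎

### B. The information rate

Equation (5) shows that $g_t(\eta)/t\ge\langle h_1,\eta\rangle^2$ for every $t$ and every $h$ allowed in Theorem 2. To attain equality in the limit we average over the position of a block of steps. Similar averaging produces biharmonic quasimorphisms in [11].

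By (2), choose $F_t$ with mean zero, variance $t$, and $\langle F_t,\partial_\eta\theta^t\rangle=\sqrt{t\,g_t(\eta)}$. Put

$$
\psi_{i,n}(x)=\mathbb E[F_t(X_t)\mid s_{i+1}\cdots s_{i+n}=x],\qquad h^{(t)}_n=\frac1t\sum_{i=0}^{t-n}\psi_{i,n}.
$$

For $i$ in a fixed residue class modulo $n$, the blocks are independent, and the $\psi_{i,n}$ are orthogonal projections of $F_t$. Hence $\sum_i\mathbb E\psi_{i,n}^2\le nt$, and Cauchy–Schwarz gives $\mathbb E\,h_n^{(t)}(X_n)^2\le n$.

Averaging $h^{(t)}_{n+1}$ over its first or last step gives $h_n^{(t)}$ with one term missing. That term has $L^2$ norm at most $t^{-1/2}$. Also $\langle h^{(t)}_1,\eta\rangle=\sqrt{g_t(\eta)/t}$.

Each $S^n$ is finite. Along a sequence realizing $\limsup g_t(\eta)/t$, a diagonal subsequence of $h^{(t)}$ therefore converges to an allowed $h$ that attains this value. This proves Theorem 2. ∎

## IV. A nilpotent lattice: The full hierarchy

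Here $G$ is torsion-free nilpotent, $\theta$ is symmetric, and $|x|$ is word length with respect to $S$. We use three classical facts.

*Gaussian bounds* [12, Theorem 5.1]. If balls grow like $n^D$, then for $s\in S$,

$$
\theta^n(x)+\sqrt n\,|\theta^n(xs)-\theta^n(x)|\le Cn^{-D/2}e^{-c|x|^2/n}.
$$

Moreover $\theta^n(x)\ge cn^{-D/2}e^{-C|x|^2/n}$ for $|x|\le cn$.

*Coordinates* [13]. There is a Mal'cev basis $y_1,y_2,\dots$ with nondecreasing weights $w_a$, adapted to the isolated lower central series. Each element is uniquely $x=\prod_a y_a^{x_a}$, and $|x|\asymp\max_a|x_a|^{1/w_a}$. The $a$th coordinate of a product or inverse is a polynomial of weighted degree at most $w_a$. A commutator with a power of $y_a$ involves only basis elements of weight greater than $w_a$.

*Jennings' theorem* [14]. One has $\bigcap_kI^k=0$ and $\sum_{k\ge0}\dim(I^k/I^{k+1})z^k=\prod_j(1-z^j)^{-r_j}$.

### A. Higher differences of the density

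Write $\phi\preceq\varepsilon$ if $|\phi(x)|\le C\varepsilon\,n^{-D/2}e^{-c|x|^2/n}$, with constants independent of $n$. This relation is preserved by translations of length $O(\sqrt n)$ and by right convolution with $\theta^{O(n)}$. We show that for each fixed $\alpha\in I^k$,

$$
\alpha\theta^n\preceq n^{-k/2}. \tag{9}
$$

Estimates of this type go back to Alexopoulos [15]. We include a proof of the form we need.

Say that $\alpha$ *gains* $\varepsilon$ if, for some fixed $M$, the relation $\phi\preceq1$ implies $\alpha\phi\,\theta^{Mn}\preceq\varepsilon$. Left and right convolutions commute, so the gains of a product multiply. We claim that $y_a^{\pm1}-1$ gains $n^{-w_a/2}$, and argue by downward induction on the weight.

Let $y$ be a basis element of weight $j$. Put $L=n^{j/2}$, take $1\le l\le L$, and set $r=l^{1/j}$. Let $W=\phi\,\theta^{Mn}$, with $M\ge1$ large enough for all higher weights. Since $|y^l|\le Cr$, the Gaussian gradient bound gives

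$$
W(xy^l)-W(x)\preceq r/\sqrt n.
$$

Now write $y^lx=z\,x\,y^l$. The coordinates of the commutator $z$ vanish in weights up to $j$. They are polynomials in $l$ and the coordinates of $x$ that vanish at $l=0$, so

$$
|z_a|\le Cr\,(r+|x|)^{w_a-1}.
$$

Pass from $xy^l$ to $zxy^l$ by multiplying on the left by the letters of the normal form of $z$, one at a time. By Young's inequality each partial product has length at most $|x|/2+Cr$. Every point visited therefore has length at least $|x|/2-C\sqrt n$. The induction hypothesis gives

$$
|W(y^lx)-W(xy^l)|\le C\sum_{w_a>j}r\,(r+|x|)^{w_a-1}n^{-w_a/2}\,n^{-D/2}e^{-c|x|^2/n}\preceq r/\sqrt n.
$$

Hence $y^{-l}-1$ gains $(l/L)^{1/j}$, uniformly in $l$, and its $2j$th power gains $(l/L)^2$.

We convert this into a bound on first differences by Marchaud's dyadic argument. Enlarge $M$ accordingly and put $A_m(l)=(y^{-l}-1)^mW$. For a fixed polynomial $P_m$,

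$$
A_m(l)=2^{-m}A_m(2l)+P_m(y^{-l})\,A_{m+1}(l).
$$

Iterate this up to the largest power of two not exceeding $L$, where $A_m\preceq1$. If $A_{m+1}(l)\preceq(l/L)^{3/2}$ for dyadic $l\le L$, summing a geometric series gives $A_m(l)\preceq(l/L)^{\min(m,3/2)}$. Descending from $A_{2j}$, we reach $A_1(1)\preceq1/L$. Translation by $y$ gives the other sign, and the claim follows.

By telescoping, $x-1$ gains $n^{-1/2}$ for each fixed $x$. So every element of $I^k$ gains $n^{-k/2}$. Taking $\phi=\theta^n$ and rescaling $n$ proves (9).

### B. From pointwise bounds to the Fisher norm

The upper and lower Gaussian bounds have different constants, so (9) cannot simply be divided by $\theta^n$. We get around this by extrapolating in time. Let $\eta\in V_k$. We will show

$$
\|\eta\theta^T\|_{T+1}^2\le CT^{-k}. \tag{10}
$$

The function $\eta\theta^n$ is supported in $|x|\le n+1$. By (9) and the Gaussian lower bound, there is an integer $A$ such that, for each fixed integer $A'\ge A$,

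$$
|\eta\theta^n|\le Cn^{-k/2}\theta^{A'n}. \tag{11}
$$

Put $K=2k$. For $1\le n\le cT$, expand

$$
\eta\,(\theta^{An}-1)^K\theta^{T-KAn}=\eta\theta^T+\sum_{j=1}^K(-1)^j\binom Kj\eta\,\theta^{T-jAn}.
$$

Each term with $j\ge1$ is at most $Cn^{-k/2}\theta^T$ in absolute value, by (11) with $A'=jA+1$.

To bound the left side, note that $s+s^{-1}-2=-(s-1)(s^{-1}-1)$, so $\theta-1\in I^2$. The left side is $\eta(\theta-1)^K\theta^{T-KAn}$ convolved with a positive measure of mass $(An)^K$. By (9) it is at most $C(n/T)^KT^{-(k+D)/2}$.

Writing $v(x)=T^{D/2}\theta^{T+1}(x)\le C$, we obtain

$$
|\eta\theta^T(x)|\le CT^{-(k+D)/2}\big[(n/T)^{-k/2}v+(n/T)^K\big].
$$

Choose $n=\lfloor cTv^{1/K}\rfloor$. If $n\ge1$, the bracket is at most $Cv^{3/4}$. If $n=0$, then $v^{1/2}\le CT^{-k}$, and we use the trivial bound $|\eta\theta^T|\le C\theta^{T+1}$. In both cases

$$
\frac{[\eta\theta^T(x)]^2}{\theta^{T+1}(x)}\le CT^{-k-D/2}\,v(x)^{1/2}.
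$$

The Gaussian upper bound gives $\sum_xv(x)^{1/2}\le CT^{D/2}$, which proves (10).

### C. The eigenvalue spectrum

Inversion preserves $\theta$ and $I^k$, so (10) also holds for $\theta^T\eta$. In each term of (1), apply (10) on the side with the longer power of $\theta$, and then use (3). Each term has norm at most $Ct^{-k/2}$, so

$$
g_t(\eta)\le Ct^{2-k}g_1(\eta)\qquad(\eta\in V_k). \tag{12}
$$

For the lower bound, let $P$ be a function on $G$ that annihilates $I^{k+1}$. Expanding a word as $\prod_i(1+(s_i-1))$ shows that $|P(x)|\le C(1+|x|)^k$. Thus $\operatorname{Var}P(X_t)\le Ct^k$. For $\eta\in V_k$ we have $\partial_\eta\theta^t\equiv t\eta$ modulo $I^{k+1}$, so (2) gives

$$
g_t(\eta)\ge c\,t^{2-k}\langle P,\eta\rangle^2. \tag{13}
$$

Choose complements $U_k$ of $V_{k+1}$ in $V_k$. By Jennings' theorem $V=\bigoplus_k U_k$. Write $\eta=\sum_k\eta_k$ and $|\eta_k|^2=g_1(\eta_k)$. Finitely many functions $P$ separate the points of $U_k$, so (13) and (12) give

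$$
t^{1-k/2}|\eta_k|\le C\sqrt{g_t\Big(\sum_{i\ge k}\eta_i\Big)}\le C\sqrt{g_t(\eta)}+C\sum_{i<k}t^{1-i/2}|\eta_i|.
$$

Induction on $k$, together with (12), yields

$$
g_t(\eta)\asymp\sum_kt^{2-k}|\eta_k|^2.
$$

The min–max principle gives the orders of the eigenvalues.

Finally, products of $k$ factors $s-1$, with $s$ in any generating set, span $I^k/I^{k+1}$. These products lie in $V_k$ when $S$ contains the corresponding ball of radius $k$. Jennings' formula then gives $m_k$, and Theorem 3 follows. ∎

## V. A branching lattice: The failure of compression

On the Bethe lattice, sites are reduced words, in which consecutive letters differ. Let $\Delta$ be the sum of the generators minus $q+1$. Radial functions supported in $B_N$ are the polynomials in $\Delta$ of degree at most $N$. So

$$
\theta=1+\kappa\Delta+\Delta^2Q,
$$

where $Q$ is radial and supported in $B_{N-2}$.

Let $J$ be the space of zero-sum functions on $B_{N-1}$, and put $\mathcal K=\Delta J+J\Delta\subset V$. We show that $g_t$ is of order $t$ transverse to $\mathcal K$ and bounded on $\mathcal K$.

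### A. Counting the stiff directions

The annihilator of $\mathcal K$ consists of the functions $h$ on $B_N$, normalized by $h(e)=0$, whose left and right Laplacians are constant on $B_{N-1}$. Any function with $h(e)=0$ can be written uniquely as a sum over subwords,

$$
h(x_1\cdots x_n)=\tfrac12\sum_iM(x_i)+\sum_{i<j}M(x_i\cdots x_j), \tag{14}
$$

since this system is triangular in the word length.

Let $M_0$ be the sum of $M$ over single letters. Define the right defect of a nonempty word by $\delta(w)=\sum_sM(ws)-M(w)$, summing over reduced one-letter extensions. Adding the contributions of the $q$ children and the parent gives

$$
\langle h,x\Delta\rangle=\tfrac12M_0+\sum_{i=1}^n\delta(x_i\cdots x_n). \tag{15}
$$

This also holds at $x=e$. So the right Laplacian is constant on $B_{N-1}$ exactly when all right defects vanish there. The same holds on the left.

Such an $M$ is determined by its values on words of length $N$. The only constraint is that these values form a circulation on the directed graph whose vertices are words of length $N-1$ and whose edges are words of length $N$. This graph is strongly connected for $q\ge2$. Therefore

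$$
\operatorname{codim}\mathcal K=(q+1)q^{N-1}-(q+1)q^{N-2}+1=(q^2-1)q^{N-2}+1.
$$

The constant function is a circulation, so strictly positive circulations of total mass one span all circulations. Each defines a stationary Markov chain on reduced words. The chain extends $M$ to all lengths with no defects. Its transition probabilities are all less than one, so $M(w)$ decays exponentially in the length of $w$.

Then (14) defines $h$ on the whole tree, with bounded differences between right neighbors and both Laplacians equal to $1/2$. It follows that

$$
\langle h,x\theta\rangle=\langle h,\theta x\rangle=h(x)+\kappa/2.
$$

Taking $x=e$ shows that $\kappa>0$. The sequence $h_n=h-n\kappa/2$ is biharmonic, and $h_n(X_n)$ is a martingale with bounded increments. Applying (5) to a finite spanning family gives

$$
g_t(\eta)\ge c\,t\operatorname{dist}(\eta,\mathcal K)^2. \tag{16}
$$

### B. The remaining directions

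By inversion and linearity it suffices to treat $\eta=\Delta\beta$ with $\beta\in J$. A radial $\alpha\in V$ commutes with $\theta$, so $\partial_\alpha\theta^{i+1}=(i+1)\alpha\theta^i$. Equation (4) then gives

$$
\|\alpha\theta^i\|_{i+1}\le C(i+1)^{-1/2}. \tag{17}
$$

Apply this to $\Delta$ and to $\Delta Q$, with half of the steps each. By (3), $\|\Delta^2Q\theta^i\|_{i+2}\le C/(i+1)$.

Now substitute $\kappa\Delta=(\theta-1)-\Delta^2Q$ in (1), and set $m=\lfloor t/2\rfloor$. By (4), the terms containing $\Delta^2Q$ have total squared norm at most $C\sum_i(i+1)^{-2}$. By (4) and (17), the terms containing $\theta-1$ with $i\ge m$ have total squared norm at most $C\sum_{m\le i<t}(i+1)^{-1}\le C$. The rest telescope:

$$
\sum_{i<m}\theta^i(\theta-1)\beta\theta^{t-1-i}=\sum_{i<m}\theta^i\beta(\theta-1)\theta^{t-1-i}+\theta^m\beta\theta^{t-m}-\beta\theta^t.
$$

The sum on the right is bounded by the reversed form of (4), and the last two terms are bounded by (3). Altogether $\|\partial_\eta\theta^t\|_{t+2}\le C$.

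It remains to replace $t+2$ by $t$. Condition on the number of steps different from $e$. The binomial probabilities for $t+2$ trials are at most $C$ times those for $t$ trials, outside an exponentially small tail. So $\theta^{t+2}$ is at most $C\theta^t$ plus a measure of mass $Ce^{-ct}$.

Let $F=\partial_\eta\theta^t/\theta^t$, extended by zero. Then $|F|\le Ct$, and

$$
g_t(\eta)^2=\langle F,\partial_\eta\theta^t\rangle^2\le C\,\mathbb E F(X_{t+2})^2\le C\big(g_t(\eta)+t^2e^{-ct}\big).
$$

Thus $g_t$ is bounded on $\mathcal K$. With (16) and the min–max principle, this proves Theorem 4(a). ∎

### C. Arbitrary hopping laws

We use Brooks' counting functions [16] on $F_2=\langle\mathsf a,\mathsf b\rangle$. Let $\mathcal W$ consist of the $2^{n-1}$ words $\mathsf a^n\mathsf b\,u\,\mathsf b$, where $u$ is a positive word of length $n-1$. Each contains $\mathsf a^n$ only at its start and ends in $\mathsf b$. So distinct occurrences of these words or their inverses cannot overlap.

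For coefficients $\lambda_w$ with $\max_w|\lambda_w|=1$, define

$$
\varphi(x)=\sum_{w\in\mathcal W}\lambda_w\,[\#_w(x)-\#_{w^{-1}}(x)],
$$

where $\#_w$ counts occurrences in the reduced word. Reducing a product involves three cuts, each meeting at most one occurrence. Hence $|\varphi(xy)-\varphi(x)-\varphi(y)|\le3$. Also $\varphi(w^{10})=10\lambda_w$.

Pull $\varphi$ back to $G$, and take $n$ proportional to $N$ so that every $w^{10}$ has a lift in $B_N$. Set

$$
\psi(s)=\frac1t\sum_{i=0}^{t-1}\langle\varphi,\theta^i(s-1)\theta^{t-1-i}\rangle .
$$

Then $\psi(e)=0$ and $|\psi-\varphi|\le9$, so $|\psi|\ge1$ somewhere on $S$. The direction $\eta=(\psi-\langle\psi,\theta\rangle)\theta$ depends linearly on $\lambda$ and satisfies

$$
g_1(\eta)\ge c,\qquad \langle\varphi,\partial_\eta\theta^t\rangle=t\,g_1(\eta).
$$

Changing one step changes $\varphi(X_t)$ by at most $C$, so the Efron–Stein inequality gives $\operatorname{Var}\varphi(X_t)\le Ct$. By (2), $g_t\ge c\,t\,g_1$ on a subspace of dimension $2^{n-1}$. This proves Theorem 4(b). ∎

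## VI. An intermediate lattice: The lamplighter

We use the groups of Amir and Virág [17], with the estimates collected in [18, Proposition 3, Corollary 5 and its proof]. For each $\gamma\in[1/2,1)$, they provide a group $\mathcal M$ acting on a set with a root $o$, and a symmetric finitely supported walk $Y_n$ on $\mathcal M$ that can stay put. Two properties hold.

First, the first return time $\tau$ of $o.Y_n$ to $o$ satisfies $\mathbb P(\tau>n)\ge cn^{\gamma-1}$.

Second, put an integer lamp at each point of the orbit of $o$. Let one step consist of a switch, a step of $Y$, and another switch, where each switch adds a uniform element of $\{-1,0,1\}$ to the lamp at the root. This walk on the permutational wreath product has $H_t\le Ct^\gamma\log t$.

The upper bound in Theorem 5 now follows from Theorem 1.

For the lower bound, let $\Lambda(x)$ be the lamp configuration of $x$, with Euclidean norm $|\Lambda(x)|$. Switches have mean zero, $\theta$ is symmetric, and $|\Lambda(x^{-1})|=|\Lambda(x)|$. It follows that

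$$
h_n(x)=|\Lambda(x)|^2-n\,\mathbb E|\Lambda(s_1)|^2
$$

is biharmonic. The direction $\eta=h_1\theta$ is nonzero and invariant under inversion, so it lies in $\mathcal D^\perp$.

Given the path of $Y$,

$$
|\Lambda(X_t)|^2=\sum_{i,j=0}^t\zeta_i\zeta_j\,\mathbf 1\{o.Y_i^{-1}=o.Y_j^{-1}\},
$$

where $\zeta_i$ is the total switch made between steps $i$ and $i+1$ of $Y$. The $\zeta_i$ are independent, centered and bounded, so the conditional mean does not depend on the path. Therefore

$$
\mathbb E\,h_t(X_t)^2\le Ct\sum_{n\le t}\mathbb P(o.Y_n=o)\le\frac{Ct}{\mathbb P(\tau>t)}\le Ct^{2-\gamma}.
$$

The middle inequality uses the last-exit identity $\sum_{n\le t}\mathbb P(o.Y_n=o)\,\mathbb P(\tau>t-n)=1$. Equation (5) gives $g_t(\eta)\ge ct^\gamma$, which proves Theorem 5. ∎
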